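# Normalized factorizations and convergence of the alternating direction method for fixed-rank approximation of matrix polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the alternating least squares method of Das, Dmytryshyn, Dopico, and Gulliksson for low-rank approximation of matrix polynomials, without their assumption that the iterates are bounded. For every input, all accumulation points of the approximants are stationary, possibly for a different distribution of the degrees in the factors. The approximants converge along a path of finite length for every matrix pencil, and they converge for generic polynomials of any degree. We also determine exactly which parameters guarantee finite length, and give, in every degree $d\ge3$, a polynomial for which the approximants do not converge.

## 1. Introduction

A rank constraint is often handled by writing the unknown as a product and optimizing the factors in turn. Each step is then a linear least squares problem, and the error never increases. The error does not control the factors, however, and they may diverge while their product stays bounded.

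We study this difficulty for the problem
$$\min_{S(\lambda)}\|P(\lambda)-S(\lambda)\|_F,\qquad \deg S\le d,\quad \operatorname{nrank}S\le r,\tag{1.1}$$
where $P(\lambda)$ is an $m\times n$ matrix polynomial of degree at most $d$, nrank is the rank over the field of rational functions, and $0<r<\min\{m,n\}$. The feasible set is the union of the closures of $rd+1$ sets of products $L(\lambda)R(\lambda)$ [7]. In the set with index $a\in\{0,\dots,rd\}$, the degree bounds of the rows of $R$ add up to $a$ and are as equal as possible.

Das, Dmytryshyn, Dopico, and Gulliksson [4] minimize over each of these sets by alternating least squares. Their main convergence result [4, Theorem 4] states that *if the factors remain bounded, then the gradient of the cost function tends to zero*. It does not decide whether the factors are bounded, or whether the *approximants*, i.e., the computed products, converge.

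We address both questions for the same algorithm, with any initialization and any choice among the solutions of the least squares problems.

- For every $P$, the gradient tends to zero after a normalization of the factors. Every accumulation point of the approximants is stationary for some degree bounds with sum $a$ (Theorem 1).
- The approximants converge along a path of finite length for **every matrix pencil**. The same holds if $r=1$, if $a\in\{0,1,rd-1,rd\}$, or under the assumption of [4]. When the limit has normal rank $r$, the factors converge too (Theorem 2).
- For generic $P$ of any degree, the approximants converge from every initialization (Theorem 3).
- The list of parameters in Theorem 2 is complete (Theorem 4), and genericity cannot be dropped from Theorem 3 in any degree $d\ge3$ (Theorem 5).

The main tool is a three-factor form $UN(\lambda)V$ of the iterates, with $U$ and $V$ constant. Changes of bases move all three factors into a compact set without altering the next approximant, and minimal bases identify every possible limit of the middle factor.

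Section 2 discusses earlier work. The normalization is constructed in Section 3 and applied in Section 4. Section 5 contains the negative results, and Section 6 lists what remains open.

## 2. State-of-the-art for convergence of alternating least squares

We group the known results by the parametrization they treat.

**The case of general multilinear maps.** Convergence of the iterates is known when the subproblems are uniformly strongly convex; see Xu and Yin [22] and Uschmajew [20, Theorem 13]. This property cannot be guaranteed for (1.1) [4, Section 5.2]. Espig, Hackbusch, and Khachatryan [9, Theorem 4.13] prove stationarity of accumulation points for minimum norm solutions, assuming bounded iterates and no loss of rank in the limit. Local rates for tensors are obtained in [13, 19].

**The case of matrices and rank-one tensors.** For constant matrices, the method amounts to subspace iteration; see [18]. For rank-one tensors, Wang and Chu [21] proved generic convergence using isolated stationary points. Uschmajew [20] proved convergence for all tensors by the Łojasiewicz argument of [1]. We use both ideas. The cases $a\in\{0,rd\}$ and $r=1$ of Theorem 2 are close to these results.

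**The case of sets that are not closed.** Diverging factors occur for tensor rank [5], missing entries [11], and factors with prescribed supports [15]. Our negative examples build on these phenomena. The sets used in [4] are closed for pencils [6], but not in general [7]. Jagiełła and Jelisiejew [14, Lemma 2.6] and Chang, Gesmundo, and Zuiddam [3, Corollary 2.2] show that a degeneration of a concise tensor is a restriction of a concise degeneration. Lemma 3 is a quantitative version of that principle for matrix polynomials.

## 3. Normalized factorizations of matrix polynomials

### 3.1. Preliminary information about matrix polynomials

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $d\ge1$. We use the inner product $\langle A,B\rangle=\operatorname{Re}\sum_i\operatorname{trace}(A_i^*B_i)$ for $A=\sum_i\lambda^iA_i$ and $B=\sum_i\lambda^iB_i$. Its norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. Put
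$$\Gamma(A)=\sum_iA_iA_i^*,\qquad \Gamma'(A)=\sum_iA_i^*A_i .$$
We call $A$ *concise* if both matrices are positive definite, i.e., if $A$ has no nonzero constant left or right null vector. The polynomials $GAH$, with $G,H$ constant and invertible, are *strictly equivalent* to $A$.

By [10], every space of rational row vectors has a *minimal basis* $R(\lambda)$, whose row degrees depend only on the space. Every polynomial vector in the space equals $xR$ for a polynomial vector $x$, and
$$\deg(xR)=\max_i(\deg x_i+\deg R_{i*}).\tag{3.1}$$

**Definition 1.** Fix $d,r,a$, and let $p=(d+1)r-a$ and $q=r+a$. A *pattern* is a vector $e\in\{0,\dots,d\}^r$ with $\sum_ie_i=a$. With $\Lambda_k=[1\ \lambda\ \cdots\ \lambda^k]^T$, define the $p\times q$ polynomial
$$N_e=\Lambda_{d-e_1}\Lambda_{e_1}^T\oplus\cdots\oplus\Lambda_{d-e_r}\Lambda_{e_r}^T .$$
We fix a pattern $b$ whose entries differ by at most one. The parameters $(d,r,a)$ are *rigid* if $d=1$, or $r=1$, or $a\in\{0,1,rd-1,rd\}$.

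For rigid parameters, every pattern is a permutation of $b$. Each $N_e$ is concise, and $\bigoplus_i\Lambda_{e_i}^T$ is a minimal basis of its row space. Hence $N_e$ and $N_b$ are strictly equivalent if and only if $e$ is a permutation of $b$.

For $U\in\mathbb F^{m\times p}$ and $V\in\mathbb F^{q\times n}$, we have
$$UN_eV=LR,\qquad L=U\Big(\bigoplus_i\Lambda_{d-e_i}\Big),\quad R=\Big(\bigoplus_i\Lambda_{e_i}^T\Big)V.\tag{3.2}$$
Thus $U$ and $V$ list the coefficients of arbitrary factors with $\deg L_{*i}\le d-e_i$ and $\deg R_{i*}\le e_i$. We identify $(U,V)$ with $(L,R)$.

### 3.2. Formulation of the iteration

Let $\Phi_N(U,V)=\|P-UNV\|^2$ and $\Phi=\Phi_{N_b}$, and let $\mathcal C$ be the set of all products $UN_bV$. A *run* is a sequence $(U_j,V_j)$, $j\ge0$, such that
$$\begin{aligned}U_{j+1}&=U_j,& V_{j+1}&\in\operatorname{arg\,min}_V\Phi(U_j,V)&&\text{for even }j,\\ V_{j+1}&=V_j,& U_{j+1}&\in\operatorname{arg\,min}_U\Phi(U,V_j)&&\text{for odd }j.\end{aligned}$$
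Up to the arrangement of the coefficients, $(U_{2k},V_{2k})$ is the $k$th iterate of [4, Algorithm 1] without stopping criterion. The matrix $V_0$ has no influence on the later iterates. We write
$$S_j=U_jN_bV_j,\qquad Z_j=P-S_j,\qquad \varphi_j=\|Z_j\|^2,\qquad \delta_j=\|S_{j+1}-S_j\|,$$
and introduce the subspaces $\mathcal A_j=\{U_jN_bV:V\in\mathbb F^{q\times n}\}$ and $\mathcal B_j=\{UN_bV_j:U\in\mathbb F^{m\times p}\}$. The following properties are standard [9, 17], and hold for any bilinear map in place of $UN_bV$.

**Lemma 1.** *We have $\varphi_j-\varphi_{j+1}=\delta_j^2$ for $j\ge0$. For $j\ge1$, the residual $Z_j$ is orthogonal to one of $\mathcal A_j,\mathcal B_j$, and $S_{j+1}-S_j$ is its orthogonal projection onto the other. Consequently, $\sum_{j\ge1}\delta_j^2\le\|P\|^2$ and, for $j\ge1$,*
$$\|S_j\|\le\|P\|,\qquad |\langle Z_j,D\rangle|\le\delta_j\|D\|\quad\text{for }D\in\mathcal A_j\cup\mathcal B_j.\tag{3.3}$$

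*Proof.* The approximant $S_j$ lies in both subspaces, and $S_{j+1}$ is the projection of $P$ onto one of them. For $j\ge1$, $S_j$ is the projection of $P$ onto the other. The rest follows from the Pythagorean theorem and the Cauchy–Schwarz inequality. ∎

We say that $(UG^{-1},GNH,H^{-1}V)$ is *equivalent* to $(U,N,V)$ whenever $G,H$ are constant and invertible. Any triple $(U,N,V)$ equivalent to $(U_j,N_b,V_j)$ defines the same $S_j$, $\mathcal A_j$, and $\mathcal B_j$. The differential of $\Phi_N$ at $(U,V)$ is $-2\langle Z_j,\dot UNV+UN\dot V\rangle$, and one of its two terms vanishes. Therefore
$$\|\operatorname{grad}\Phi_N(U,V)\|\le2\|N\|\max\{\|U\|_2,\|V\|_2\}\,\delta_j,\qquad j\ge1.\tag{3.4}$$

### 3.3. Normalization of the factors

We first identify the possible middle factors.

**Lemma 2.** *Every concise $p\times q$ polynomial $N$ with $\deg N\le d$ and $\operatorname{nrank}N\le r$ is strictly equivalent to $N_e$ for some pattern $e$.*

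*Proof.* Let $R$ be a minimal basis of the row space of $N$, with row degrees $e_1,\dots,e_\rho$, where $\rho\le r$. By (3.1), $N=LR$ with $L$ polynomial and $\deg L_{*i}\le d-e_i$. No column of $L$ vanishes, so $e_i\le d$. As in (3.2),
$$N=GN'H,\qquad N'=\bigoplus_{i=1}^{\rho}\Lambda_{d-e_i}\Lambda_{e_i}^T,$$
with $G,H$ constant. The size $p'\times q'$ of $N'$ satisfies $p'+q'=\rho(d+2)$.

Since $N$ is concise, $G$ has full row rank and $H$ has full column rank. Thus $p\le p'$ and $q\le q'$. But $p+q=r(d+2)$, so $\rho=r$, $p'=p$, and $q'=q$. Hence $G,H$ are invertible and $\sum_ie_i=q-r=a$. ∎

For $\gamma>0$, let $\mathcal K_\gamma$ be the set of triples $(U,N,V)$ with $N$ of size $p\times q$ and
$$\|U\|_2,\|V\|_2\le1,\quad \|N\|\le\gamma,\quad \deg N\le d,\quad\operatorname{nrank}N\le r,\quad \Gamma(N)\succeq I,\quad\Gamma'(N)\succeq I .$$
This set is compact and semialgebraic, and Lemma 2 applies to all its middle factors.

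**Lemma 3.** *If $\gamma^2\ge\|UN_bV\|^2+p+q+1$, then $(U,N_b,V)$ is equivalent to a triple in $\mathcal K_\gamma$.*

*Proof.* For $t>0$, put $G_1=(U^*U+tI)^{1/2}$, $H_1=(VV^*+tI)^{1/2}$, and $N'=G_1N_bH_1$. Then $\|UG_1^{-1}\|_2\le1$ and $\|H_1^{-1}V\|_2\le1$. The formula $\|GAH\|^2=\sum_i\operatorname{trace}(A_i^*G^*GA_iHH^*)$ shows that $\|N'\|^2\le\|UN_bV\|^2+1$ for small $t$. Also, $N'$ is concise.

Let $h(z)=\max\{1,z^{-1/2}\}$, $G_2=h(\Gamma(N'))$, and $N''=G_2N'$. This replaces each eigenvalue $z$ of $\Gamma(N')$ by $\max\{z,1\}$. Hence $\Gamma(N'')\succeq I$ and $\|N''\|^2\le\|N'\|^2+p$.

Similarly, $H_2=h(\Gamma'(N''))$ and $\widehat N=N''H_2$ give $\Gamma'(\widehat N)\succeq I$ and $\|\widehat N\|^2\le\|N''\|^2+q$. Since $H_2^2\succeq I$, we still have $\Gamma(\widehat N)\succeq\Gamma(N'')\succeq I$. Finally, $G_2^{-1}$ and $H_2^{-1}$ are contractions, so $(UG_1^{-1}G_2^{-1},\widehat N,H_2^{-1}H_1^{-1}V)\in\mathcal K_\gamma$. ∎

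For rigid parameters, we can return to the middle factor $N_b$ without losing boundedness.

**Lemma 4.** *Let $(d,r,a)$ be rigid and $\gamma>0$. There is a constant $C$ such that every triple in $\mathcal K_\gamma$ is equivalent to a triple $(U',N_b,V')$ with $\|U'\|,\|V'\|\le C$.*

*Proof.* By Lemma 2, each middle factor in $\mathcal K_\gamma$ has the form $N=G_0N_bH_0$ with $G_0,H_0$ invertible. Let $\mathcal W(N)$ be the space of constant solutions $(G,H)$ of $GN=N_bH$. The map $(G,H)\mapsto(GG_0,HH_0^{-1})$ is an isomorphism from $\mathcal W(N)$ onto $\mathcal W(N_b)$. So the dimension of $\mathcal W(N)$ is constant, and the orthogonal projector onto it depends continuously on the middle factor $N$.

Project $(G_0^{-1},H_0)$ onto the solution spaces of nearby middle factors. This gives invertible solutions that are bounded, together with their inverses, on a neighborhood of $N$. By compactness, finitely many such neighborhoods cover all middle factors. Take $U'=UG^{-1}$ and $V'=HV$. ∎

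## 4. Convergence analysis

Complex variables are treated as pairs of real ones. A property holds for *generic* $P$ if it holds outside a proper real algebraic set, and hence for almost every $P$. Besides the dimension theory of semialgebraic sets [2], we use the following facts.

- **(F1)** The critical values of a smooth semialgebraic map lie in a proper algebraic set. In particular, a real polynomial function has finitely many critical values [2, Chapter 9].
- **(F2)** Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $g=0$. Then $|h|^\sigma\le C|g|$ for some $\sigma\ge1$ and $C>0$ [2, Corollary 2.6.7].
- **(F3)** For a real polynomial function $f$ and a point $z_*$, there are $\theta\in[\frac12,1)$ and $C>0$ such that $|f(z)-f(z_*)|^\theta\le C\|\operatorname{grad}f(z)\|$ near $z_*$ [16].

Put $\varphi_*=\lim\varphi_j$ and $\varepsilon_j=\varphi_j-\varphi_*$. If some $\varepsilon_j$ is zero, then the approximants are eventually constant, so we may divide by $\varepsilon_j$ when estimating rates. For $\sigma>\frac12$,
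$$\varepsilon_j^{\sigma}=O(\delta_j)\quad\Longrightarrow\quad\varepsilon_j=O\big(j^{-1/(2\sigma-1)}\big).\tag{4.1}$$
Indeed, with $\tau=2\sigma-1$, convexity gives $\varepsilon_{j+1}^{-\tau}-\varepsilon_j^{-\tau}\ge\tau\varepsilon_j^{-2\sigma}\delta_j^2$, which is bounded away from zero for large $j$.

### 4.1. Convergence to zero of the normalized gradient

Define the set of *stationary polynomials*
$$\mathcal S(P)=\{UN_eV:\ e\text{ is a pattern and }\operatorname{grad}\Phi_{N_e}(U,V)=0\}.$$
Its elements are the products (3.2) in which each factor is optimal when the other is fixed.

**Theorem 1.** *Consider any $P$ and any run, and let $\gamma^2=\|P\|^2+r(d+2)+1$.*

*(a) For $j\ge1$, the triple $(U_j,N_b,V_j)$ is equivalent to some $(\widehat U_j,\widehat N_j,\widehat V_j)\in\mathcal K_\gamma$, and*
$$\sum_{j\ge1}\|\operatorname{grad}\Phi_{\widehat N_j}(\widehat U_j,\widehat V_j)\|^2\le4\gamma^2\|P\|^2 .$$

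*(b) The sequence $S_j$ is bounded, and all its accumulation points belong to $\mathcal S(P)$.*

*(c) For some $\eta>0$, both $\varphi_j-\varphi_*$ and $\operatorname{dist}(S_j,\mathcal S(P))$ are $O(j^{-\eta})$.*

*Proof.* Let $g(U,N,V)=\|\operatorname{grad}\Phi_N(U,V)\|$ on $\mathcal K_\gamma$. Lemmas 1 and 3 provide the normalized triples, and (3.4) gives $g(\widehat U_j,\widehat N_j,\widehat V_j)\le2\gamma\delta_j$. This proves (a).

Suppose that $g(U,N,V)=0$. By Lemma 2, $N=GN_eH$ with $G,H$ invertible. Then $(UG,HV)$ is stationary for $\Phi_{N_e}$, so $UNV\in\mathcal S(P)$. By compactness, every accumulation point of $S_j$ is the product of a triple at which $g$ vanishes. This proves (b).

The set $\mathcal V=\{\|P-S\|^2:S\in\mathcal S(P)\}$ is finite by (F1), and contains $\varphi_*$ by (b). Apply (F2) to $g$ and $h=\operatorname{dist}(\|P-UNV\|^2,\mathcal V)$. For large $j$, the value of $h$ at the $j$th normalized triple is $\varepsilon_j$. So (4.1) bounds $\varepsilon_j$, and also $\delta_j\le\varepsilon_j^{1/2}$, by a negative power of $j$. Applying (F2) to $g$ and $\operatorname{dist}(UNV,\mathcal S(P))$ completes the proof. ∎

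**Remark 1.** Some normalization is necessary in (a). Take $d=1$, $r=2$, $a=0$, $P=\operatorname{diag}(2,1,0)$, and initial columns $[1\ 1\ 0]^T$ and $0$ in $L$. One may always choose the second row of $R$ to be zero, and the second column of $L$ to be any multiple of the first. The first column follows a power iteration that never terminates. Sufficiently large multiples therefore make $\operatorname{grad}\Phi(U_{2k},V_{2k})$ unbounded.

### 4.2. The case of matrix pencils and of bounded iterates

The next lemma transfers convergence from the approximants to the factors.

**Lemma 5.** *If $\sum_j\delta_j<\infty$ and $S_*=\lim S_j$ has normal rank $r$, then $(U_j,V_j)$ converges to a stationary point of $\Phi$, with error $O(\sum_{i\ge j}\delta_i)$.*

*Proof.* Evaluate all polynomials at a point $\lambda_0\in\mathbb F$ where $S_*$ has rank $r$. For large $j$, the matrix $S_j=L_jR_j$ then has rank $r$, its Moore–Penrose inverse $S_j^+$ is bounded, and $R_jS_j^+L_j=I_r$. Depending on which factor is updated,
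$$L_{j+1}-L_j=(S_{j+1}-S_j)S_j^+L_j\qquad\text{or}\qquad R_{j+1}-R_j=R_jS_j^+(S_{j+1}-S_j).$$
Each step multiplies the norms of the evaluated factors by at most $1+C\delta_j$. These norms are therefore bounded, and the increments are $O(\delta_j)$. Interpolation at $d+1$ such points gives the same estimate for the coefficients. The limit is stationary by (3.4). ∎

**Theorem 2.** *Consider any $P$ and any run. Assume that*

*(i) $(d,r,a)$ is rigid, as it is for all matrix pencils, or*

*(ii) the iterates $(U_j,V_j)$ are bounded.*

*Then $\sum_j\|S_{j+1}-S_j\|<\infty$. The limit of $S_j$ has the form $S_*=U_*N_bV_*$ with $\operatorname{grad}\Phi(U_*,V_*)=0$, and $\|S_j-S_*\|=O(j^{-\eta})$ for some $\eta>0$.*

*If $\operatorname{nrank}S_*=r$, then $(U_j,V_j)$ converges to a stationary point of $\Phi$ at the same rate. In case (ii), $\sum_j\|\operatorname{grad}\Phi(U_j,V_j)\|<\infty$ regardless of the rank.*

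*Proof.* There is a bounded sequence $z_j=(U_j',V_j')$ with $(U_j',N_b,V_j')$ equivalent to $(U_j,N_b,V_j)$. In case (i), it is given by Lemmas 3 and 4. In case (ii), take the iterates themselves. We have $\Phi(z_j)=\varphi_j$ and, by (3.4), $\operatorname{grad}\Phi(z_j)=O(\delta_j)$.

The accumulation points of $z_j$ form a compact set of stationary points on which $\Phi=\varphi_*$. Cover it by finitely many neighborhoods from (F3). This gives $\theta\in[\frac12,1)$ such that $\varepsilon_j^\theta\le C\delta_j$ for large $j$. By concavity,
$$\delta_j\le C\,\frac{\varepsilon_j-\varepsilon_{j+1}}{\varepsilon_j^{\theta}}\le\frac{C}{1-\theta}\big(\varepsilon_j^{1-\theta}-\varepsilon_{j+1}^{1-\theta}\big).$$
Consequently,
$$\sum_{i\ge j}\delta_i=O(\varepsilon_j^{1-\theta}).\tag{4.2}$$
Any accumulation point of $z_j$ can serve as $(U_*,V_*)$. The remaining claims follow from Theorem 1(c), Lemma 5, and (3.4). ∎

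Case (ii) contains [4, Theorem 4]. For pencils, the theorem also proves the boundedness assumed there whenever some $\|P-S_j\|$ is smaller than the distance from $P$ to the pencils of normal rank less than $r$.

### 4.3. The case of generic matrix polynomials

Let $\omega=(d+1)mn$. In this subsection, dimensions are counted over $\mathbb F$, so real dimensions are halved when $\mathbb F=\mathbb C$. The first lemma uses the count that underlies the Euclidean distance degree [8].

**Lemma 6.** *For generic $P$, the set $\mathcal S(P)$ is finite.*

*Proof.* Fix one of the finitely many patterns $e$, and let $\mu(U,V)=UN_eV$. Consider the semialgebraic set
$$\Sigma=\{(\mu(z),Z):\ Z\perp\operatorname{range}\mathrm D\mu(z)\}.$$
Partition the domain of $\mu$ into finitely many smooth manifolds on which the restriction of $\mu$ has constant rank. Each is covered by countably many open pieces that $\mu$ maps submersively onto submanifolds. The set $\Sigma$ is contained in the union of the normal bundles of these submanifolds, so $\dim\Sigma\le\omega$.

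Hence the map $(S,Z)\mapsto S+Z$ on $\Sigma$ has finite fibers outside a semialgebraic set of dimension less than $\omega$. Its fiber over $P$ lists the stationary polynomials with pattern $e$. ∎

The second lemma is needed only for the linear rate. It establishes nondegeneracy up to changes of the factorization, a condition of the kind assumed in [19].

**Lemma 7.** *For generic $P$, the function $\Phi$ satisfies (F3) with $\theta=\frac12$ at every stationary point $(L,R)$ with $\operatorname{nrank}LR=r$.*

*Proof.* We use the fact that every vector bundle on the projective line over $\mathbb F$ is a sum of line bundles $\mathcal O(i)$ [12]. Maps $\mathcal O(i)\to\mathcal O(k)$ are polynomials of degree at most $k-i$. With $E=\bigoplus_i\mathcal O(b_i)$, the factors are maps $R:\mathcal O^n\to E$ and $L:E\to\mathcal O(d)^m$. Moreover, $\dim\operatorname{End}E=\sum_{i,k}(b_i-b_k+1)=r^2$.

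Let $\mu(L,R)=LR$, restricted to pairs of normal rank $r$. This map is constant on the $r^2$-dimensional orbits $\{(LX,X^{-1}R):X\in\operatorname{Aut}E\}$. Let $\Omega_h$ be the set where $\dim\ker\mathrm D\mu=r^2+h$. We first claim that
$$\dim\Omega_h+h<mp+nq\qquad\text{for }h\ge1.\tag{4.3}$$

Suppose that $\dot LR+L\dot R=0$ and that $(\dot L,\dot R)$ is not tangent to the orbit. The maps $[\dot L\ \ L]$ and $\left[\begin{smallmatrix}R\\ \dot R\end{smallmatrix}\right]$ have product zero, so both have rank $r$. Let $W\subset E^2$ be the kernel bundle of the first. The first projection $W\to E$ is injective, so $\deg W=a-\nu$ with $\nu\ge0$. If $\nu=0$, then this projection is an isomorphism, and $(\dot L,\dot R)=(LX,-XR)$ for some $X\in\operatorname{End}E$. Thus $\nu\ge1$.

The summands of $W$ have degrees in $[0,\max b_i]$, since $W$ lies in $E^2$ and receives a map of rank $r$ from $\mathcal O^n$. Those of $E^2/W$ have degrees at most $d$, since this bundle embeds in $\mathcal O(d)^m$. Therefore
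$$\begin{aligned}\dim\operatorname{Hom}(W,E^2)&=2r^2+2r\nu,&\dim\operatorname{Aut}W&\ge r^2,\\ \dim\operatorname{Hom}(\mathcal O^n,W)&=n(q-\nu),&\dim\operatorname{Hom}(E^2/W,\mathcal O(d)^m)&=m(p-\nu).\end{aligned}$$
For each of the finitely many splitting types, the subbundle $W$ depends on at most $r^2+2r\nu$ parameters. So the quadruples $(L,R,\dot L,\dot R)$ of that type form a set of dimension at most
$$mp+nq+r^2-(m+n-2r)\nu<mp+nq+r^2 .$$
The quadruples over $\Omega_h$ form a set of dimension $\dim\Omega_h+r^2+h$, which proves (4.3).

Now let $\Sigma_h=\{(z,Z):z\in\Omega_h,\ Z\perp\operatorname{range}\mathrm D\mu(z)\}$ and $\pi(z,Z)=\mu(z)+Z$. For $h\ge1$,
$$\dim\Sigma_h=\dim\Omega_h+\omega-(mp+nq-r^2-h)<\omega+r^2 .$$
The map $\pi$ is constant along the orbits, so $\dim\pi(\Sigma_h)<\omega$. Thus, for generic $P$, all stationary pairs of rank $r$ lie in the open set $\Omega_0$.

The set $\Sigma_0$ is a manifold of dimension $\omega+r^2$, defined by the equation $\Psi(z,Z):=\mathrm D\mu(z)^*Z=0$. Its tangent space is $\ker\mathrm D\Psi$, because the derivative in $Z$ already has rank $mp+nq-r^2$. By (F1), a generic $P$ is a regular value of $\pi|_{\Sigma_0}$. Since $\operatorname{grad}\Phi(z)=-2\Psi(z,P-\mu(z))$, the kernel of the Hessian at a stationary point is isomorphic to $\ker\mathrm D\pi|_{\Sigma_0}$, and has dimension $r^2$.

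So the Hessian is nonsingular transversally to the orbit, which consists of stationary points. At distance $t$ from the orbit we have, locally, $\|\operatorname{grad}\Phi\|\ge ct$ and $|\Phi-\Phi(z)|\le Ct^2$. ∎

**Theorem 3.** *For generic $P$, the following statements hold for every run.*

*(a) The approximants converge to some $S_*\in\mathcal S(P)$, and $\|S_j-S_*\|=O(j^{-\eta})$ for some $\eta>0$.*

*(b) If (i) or (ii) of Theorem 2 holds and $\operatorname{nrank}S_*=r$, then $S_j$ and $(U_j,V_j)$ converge with error $O(c^j)$ for some $c<1$.*

*Proof.* We have $\operatorname{dist}(S_j,\mathcal S(P))\to0$ and $\delta_j\to0$, and $\mathcal S(P)$ is finite. So the element of $\mathcal S(P)$ nearest to $S_j$ is eventually constant, and (a) follows from Theorem 1(c).

In (b), the iterates converge by Theorem 2. Lemma 7 and (3.4) give $\varepsilon_j\le C\delta_j^2=C(\varepsilon_j-\varepsilon_{j+1})$ for large $j$. Hence $\varepsilon_j$ decays geometrically, and (4.2) and Lemma 5 finish the proof. ∎

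## 5. Sharpness of the convergence results

### 5.1. Examples with unbounded iterates

We first show that no other parameters can be added to Theorem 2(i). The degeneration used below is an explicit instance of the closure relations in [7].

**Theorem 4.** *Let $(d,r,a)$ be nonrigid, $m=p$, and $n=q$. There are a polynomial $P$ and a nonempty open set of initializations for which*
$$S_j\to P\notin\mathcal C,\qquad\|U_j\|+\|V_j\|\to\infty,\qquad\sum_j\delta_j=\infty .$$

*Proof.* Since $d,r\ge2$ and $2\le a\le rd-2$, we have $r<\min\{p,q\}$, and at least two entries of $b$ lie in $[1,d-1]$. Call them $b_1\le b_2$. Replace them by $b_1-1$ and $b_2+1$ to get a pattern $e$, and put $P=N_e$. If $N_e=UN_bV$, then conciseness makes $U,V$ invertible. This is impossible, so $P\notin\mathcal C$.

Let $\ell_1\rho_1$ and $\ell_2\rho_2$ be the two corresponding rank-one terms of $N_e$, and let $k=b_2-b_1+1$. Write $\ell_1=f+\lambda^kf'$ and $\rho_2=g'+\lambda^kg$ with $\deg f,\deg g'<k$. For $t\ne0$,
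$$(\lambda^k\ell_2+tf)(t^{-1}\rho_1+g)+(tf'-\ell_2)(t^{-1}\lambda^k\rho_1-g')=\ell_1\rho_1+\ell_2\rho_2+t(fg-f'g').$$
The four factors on the left have degrees at most $d-b_1$, $b_1$, $d-b_2$, and $b_2$. Hence $N^{(t)}:=N_e+t(fg-f'g')$ belongs to $\mathcal C$ for $t\neq0$, and $\inf\Phi=0$.

Start with $\varphi_0$ smaller than every positive element of the finite set $\mathcal V$ from the proof of Theorem 1. Then $\varphi_*=0$, so $S_j\to P$. The iterates have no bounded subsequence, since $P\notin\mathcal C$. Lemma 5 now gives $\sum_j\delta_j=\infty$. ∎

Over the reals, unbounded iterates can also persist under all small perturbations of $P$. Thus Theorem 3(a) covers an open set of problems where the assumption of [4] fails.

**Example 1.** Let $\mathbb F=\mathbb R$, $d=r=a=2$, and $m=n=4$. Then $b=(1,1)$, $e=(0,2)$, and
$$N^{(t)}=\begin{bmatrix}1&0&t&t\lambda\\ \lambda&-t&0&0\\ \lambda^2&-t\lambda&0&0\\0&1&\lambda&\lambda^2\end{bmatrix}.$$
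For a pattern $c$, write $N_c=LR$ as in (3.2) with $U=V=I$. These factors have constant one-sided inverses. So the constant solutions of $EN_c+N_cF=0$ are given by $EL=LX$ and $RF=-XR$, with $X$ polynomial and $\deg X_{ik}\le c_i-c_k$. Hence the space $\{EN_c+N_cF\}$ has dimension $28$ for $c=b$ and $27$ for $c=e$. For $c=e$, its $(1,4)$ entries have no linear term, so it does not contain $\frac{\mathrm d}{\mathrm dt}N^{(t)}$.

The map $(G,H,t)\mapsto GN^{(t)}H$ takes values in $\overline{\mathcal C}$, which has dimension $28$. It therefore has constant rank $28$ near $(I,I,0)$, and its local image is a smooth manifold $\mathcal M$. Restricting $(G,H)$ to a suitable $27$-dimensional slice gives local coordinates on $\mathcal M$, one of which is $t$. The points with $t=0$ are strictly equivalent to $N_e$, and the others to $N_b$. If $S\in\mathcal M$ is close to $N_e$ and $G$ is close to $I$, then $GS,SG\in\mathcal M$.

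Choose $S_0=U_0N_bV_0\in\mathcal M$ with $t>0$, and choose $P$ whose nearest point $P'\in\mathcal M$ has $t<0$. Take both at distance less than a small $\epsilon$ from $N_e$. For fixed $V_0$, these are open conditions on $(P,U_0)$. All $S_j$ lie within $3\epsilon$ of $N_e$. By the tubular neighborhood theorem, $P'$ is the only critical point of $\|P-\cdot\|^2$ on this part of $\mathcal M$.

All $S_j$ are concise, so $U_j,V_j$ are invertible. Thus $S_{j+1}$ equals $GS_j$ or $S_jG$ for some $G$. Here $\|G-I\|=O(\delta_j)=O(\epsilon)$, because $\Gamma(S_j),\Gamma'(S_j)\succeq\frac12I$. Inductively, the segment from $S_j$ to $S_{j+1}$ lies in $\mathcal M$ and consists of polynomials strictly equivalent to $N_b$. It cannot meet $t=0$.

Every accumulation point $S_*$ therefore has $t\ge0$. It is not critical on $\mathcal M$, and so it is not a local minimizer of (1.1). If the iterates had an accumulation point, then (3.4) would make $P-S_*$ orthogonal to the $28$-dimensional space $\{ES_*+S_*F\}$, which is the tangent space of $\mathcal M$. Hence $\|U_j\|+\|V_j\|\to\infty$. ∎

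### 5.2. An example with nonconvergent approximants

Let $d\ge3$, $r=3$, and $a=6$, so that $b=(2,2,2)$. With $I=I_2$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, define the $5\times5$ polynomial $P$ and the $4\times4$ matrix $A$ by
$$P(\lambda)=\begin{bmatrix}10\lambda^2I&0&I\\ \lambda^3J&0&3\lambda I\\0&4\lambda^d&0\end{bmatrix},\qquad A=\begin{bmatrix}10I&I\\J&3I\end{bmatrix}.\tag{5.1}$$
The polynomial $P$ has a rotational symmetry. The idea is that the factors must be rescaled indefinitely, and that each rescaling forces a small rotation of the approximant.

For $x_1,x_2,y_1,y_2,u,v\in\mathbb R^2$, put $x=\left[\begin{smallmatrix}x_1\\x_2\end{smallmatrix}\right]$ and $y=\left[\begin{smallmatrix}y_1\\y_2\end{smallmatrix}\right]$. We also regard $u,v$ as vectors of $\mathbb R^4$ with two leading zeros, and write $J$ for $J\oplus J$ on $\mathbb R^4$. Let
$$X=xy^T,\qquad Y=uv^T,\qquad T=X+Y,\qquad f(x,y,u,v)=\|A-T\|^2,$$
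and denote the $2\times2$ blocks of $T$ by $T_{ik}$. Since $T_{11}$ has rank at most one,
$$f\ge100+(10-\|T_{11}\|)^2+\|3I-T_{22}\|^2.\tag{5.2}$$

**Lemma 8.** *If $f\le114$, then $\operatorname{rank}T=2$, $\|T_{11}\|>6$, and $\langle T,X\rangle>0$. If in addition $\operatorname{grad}f=0$, then $\kappa:=\langle X,JY\rangle\ne0$.*

*Proof.* We have $\|A\|^2=222$. The squared singular values of $A$ are the roots of $z^2-111z+901$, each taken twice, and both roots are below $103$. So $\operatorname{rank}T\le1$ would give $f>119$.

By (5.2), $\|T_{11}\|>6$ and $\|T_{22}\|_2<7$. Since $\|x_2y_2^T\|=\|T_{12}\|\|T_{21}\|/\|T_{11}\|$, we get
$$\langle T,X\rangle\ge\|T_{11}\|^2+\|T_{12}\|^2+\|T_{21}\|^2-\tfrac76\|T_{12}\|\|T_{21}\|>0 .$$

The equation $\operatorname{grad}f=0$ reads
$$10y_1+y_2=\|y\|^2x_1,\qquad Jy_1+3y_2=\|y\|^2x_2+(v^Ty_2)u,\tag{5.3}$$
$$10x_1-Jx_2=\|x\|^2y_1,\qquad x_1+3x_2=\|x\|^2y_2+(u^Tx_2)v,\tag{5.4}$$
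$$3v=(v^Ty_2)x_2+\|v\|^2u,\qquad 3u=(u^Tx_2)y_2+\|u\|^2v.\tag{5.5}$$
We already know that $x_1,y_1,u,v\ne0$. If $x_2=0$, then (5.5) gives $\|u\|\|v\|=3$, (5.4) gives $y_1=10y_2$, and (5.3) gives $\|y_1\|\le6\|y_2\|$. This is impossible. If $y_2=0$, we similarly get $\|x_1\|=10\|x_2\|\le6\|x_2\|$. Hence $x_2,y_2\ne0$.

By (5.5), $\kappa=(x_2^TJu)(v^Ty_2)=3v^TJu$. Suppose that $\kappa=0$, so that $v$ is parallel to $u$. Then (5.5) shows that $(v^Ty_2)x_2$ and $(u^Tx_2)y_2$ are multiples of $u$. Thus $x_2,y_2$ are both parallel to $u$ or both orthogonal to $u$.

In either case, the line $\mathbb Rx_2$ contains $y_2$, $(v^Ty_2)u$, and $(u^Tx_2)v$. By (5.4), it contains $x_1$. By (5.3), it then contains both $y_1$ and $Jy_1$, which contradicts $y_1\ne0$. ∎

**Theorem 5.** *For every $d\ge3$, over $\mathbb R$ or $\mathbb C$, the polynomial (5.1) has a run with $r=3$ and $a=6$ in which all least squares problems have unique solutions, but neither $S_j$ nor $S_{2k}$ converges.*

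*Proof.* **Step 1: reduction to a constant problem.** Consider real factors of the form
$$L=\begin{bmatrix}x_1&0&0\\ \lambda x_2&u&0\\0&\lambda^{d-2}s&\lambda^{d-3}s'\end{bmatrix},\qquad R=\begin{bmatrix}\lambda^2y_1^T&\lambda\alpha&y_2^T\\0&\lambda^2\beta&\lambda v^T\\0&0&\lambda^2v'^T\end{bmatrix},\tag{5.6}$$
where $s,s',\alpha,\beta\in\mathbb R$ and $v'\in\mathbb R^2$. With $w=\alpha x+\beta u\in\mathbb R^4$,
$$\Phi=f+\|w\|^2+(4-s\beta)^2+\|sv+s'v'\|^2.\tag{5.7}$$
Start from
$$x_1=u=[1\ 0]^T,\quad y_1=10x_1,\quad v=3u,\quad x_2=y_2=0,\quad\alpha=0,\quad\beta=s'=1,\quad s=4,\quad v'=-4v .$$
Then $\varphi_0=114$. We claim that all iterates have the form (5.6), with $s'\ne0$ and $sv+s'v'=0$.

Assume this for one iterate. Lemma 8 gives $x_1,y_1,u,v\ne0$, while (5.2) and (5.7) give $s\beta>\frac14$. So $v'\ne0$, and both factors have normal rank $3$. The next least squares solution is therefore unique and real.

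Let $\rho=(0,0,1,1,d-1)$ and $\sigma=(2,2,1,0,0)$. Among factors with $\deg L\le d-2$ and $\deg R\le2$, the form (5.6) means exactly that $L_{ik}$ is a scalar multiple of $\lambda^{\rho_i-k+1}$ and $R_{kl}$ is a scalar multiple of $\lambda^{\sigma_l+k-1}$. The entry $P_{il}$ is a scalar multiple of $\lambda^{\rho_i+\sigma_l}$. If one factor has this form, any additional monomials in the other contribute only other powers of $\lambda$ to $(LR)_{il}$. Deleting them cannot increase $\Phi$, so the unique solution has the form (5.6).

The variables $s',v'$ occur only in the last term of (5.7). Either one can annihilate it, because $s'\ne0$ and $v'$ is a nonzero multiple of $v$. So this term stays zero. The new $sv$ is nonzero, and hence so is the new $s'$. This proves the claim.

The run is thus an alternating least squares iteration in the blocks $(x,u,s)$ and $(y,v,\alpha,\beta)$. We identify $P$ with $(A,0,4)$ and $S_j$ with $(T_j,w_j,s_j\beta_j)$, which preserves distances. From now on, Lemma 1 and the spaces $\mathcal A_j,\mathcal B_j$ refer to this reduced bilinear problem.

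**Step 2: consequences of convergence.** Suppose that $S_j$ converges. Three blocks of $X_j$ are blocks of $T_j$, and the fourth is given by $T_{21}T_{11}^TT_{12}/\|T_{11}\|^2$. So $X_j,Y_j,T_j$ have increments $O(\delta_j)$ and limits $X,Y,T$. The limit $T$ has rank $2$, since $\|A-T\|^2\le114$. Put
$$\xi_j=\log\|x_j\|,\quad\chi_j=\log\|u_j\|,\quad\zeta_j=\log|s_j|,\quad\hat x_j=\frac{x_j}{\|x_j\|},\quad\hat u_j=\frac{u_j}{\|u_j\|}.$$
These quantities change only in the steps $j\to j+1$ with $j$ odd. Their increments are $O(\delta_j)$, because in such a step $X_{j+1}-X_j=(x_{j+1}-x_j)y_j^T$, and similarly for $Y_j$ and $s_j\beta_j$.

The vectors $\hat x_j$ can accumulate only at the two unit vectors in the range of $X$. Since their increments tend to zero, they converge, and so do the $\hat u_j$. Hence
$$z_j:=(\hat x_j,\|x_j\|y_j,\hat u_j,\|u_j\|v_j)\longrightarrow z=(\hat x,\hat y,\hat u,\hat v).$$
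The vectors $\hat x,\hat u$ are linearly independent, so
$$\|\alpha_jx_j\|+\|\beta_ju_j\|=O(\|w_j\|).\tag{5.8}$$

Apply (3.3) to $(0,0,1)\in\mathcal B_j$ and to $(0,w_j,s_j\beta_j)\in\mathcal A_j$. This gives $|4-s_j\beta_j|\le\delta_j$ and $\|w_j\|^2=O(\delta_j)$. Next, apply (3.3) to variations of each component of $z_j$. By (5.8), the term $\|w\|^2$ contributes $O(\|w_j\|^2)$ to these derivatives. Thus $\operatorname{grad}f(z_j)=O(\delta_j)$, and Lemma 8 gives
$$\kappa=\langle X,JY\rangle\ne0,\qquad\langle T,X\rangle>0.\tag{5.9}$$

By (F3), $|f(z_j)-f(z)|=O(\delta_j)$. So (5.7) yields $\varepsilon_j=O(\delta_j)$, and (4.1) yields $\varepsilon_j=O(1/j)$. Therefore $\sum_{k\le j<2k}\delta_j\le(k\varepsilon_k)^{1/2}=O(1)$, and
$$\sum_{j\le k}\delta_j=O(\log k).\tag{5.10}$$
Moreover, $\delta_k=O(1/k)$ along an infinite sequence of indices. Along it, (5.8) gives $\|u_k\|/|s_k|=\|\beta_ku_k\|/(s_k\beta_k)=O(k^{-1/2})$, that is,
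$$\zeta_k-\chi_k\ge\tfrac12\log k-O(1).\tag{5.11}$$

**Step 3: a contradiction with the symmetry.** Let $j$ be odd, so that $Z_j\perp\mathcal A_j$. The three vectors
$$(JT_j,Jw_j,0),\qquad(X_j,\alpha_jx_j,0),\qquad S_j\tag{5.12}$$
belong to $\mathcal B_j$, and we claim that they are orthogonal to $Z_j$. The last two also belong to $\mathcal A_j$. For the first, use $J^T=-J$, $AJ=JA$, and $(T_jJ,0,0)\in\mathcal A_j$:
$$\langle Z_j,(JT_j,Jw_j,0)\rangle=\langle A,JT_j\rangle=\langle A,T_jJ\rangle=\langle Z_j,(T_jJ,0,0)\rangle=0 .$$
By Lemma 1, $S_{j+1}-S_j$ is orthogonal to the vectors (5.12). Its inner products with their limits $(JT,0,0)$, $(X,0,0)$, and $(T,0,4)$ are therefore $o(\delta_j)$.

Write $\Delta$ for the increment from $j$ to $j+1$. For odd $j$,
$$\Delta T_j=(\Delta\xi_j)X+(\Delta\chi_j)Y+(\Delta\hat x_j)\hat y^T+(\Delta\hat u_j)\hat v^T+o(\delta_j),$$
$$\Delta(s_j\beta_j)=4\Delta\zeta_j+o(\delta_j).$$
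Sum over odd $j<k$. The increments on the right telescope, since they vanish for even $j$. The terms with $\hat x_j,\hat u_j$ contribute $O(1)$, and the errors contribute $o(\log k)$ by (5.10). Hence each of
$$\langle\xi_kX+\chi_kY,JT\rangle,\qquad\langle\xi_kX+\chi_kY,X\rangle,\qquad\langle\xi_kX+\chi_kY,T\rangle+16\zeta_k$$
is $o(\log k)$.

The first expression equals $(\xi_k-\chi_k)\kappa$, so $\xi_k-\chi_k=o(\log k)$ by (5.9). The second then gives $\xi_k\langle T,X\rangle=o(\log k)$, so $\xi_k$ and $\chi_k$ are both $o(\log k)$. The third gives $\zeta_k=o(\log k)$. This contradicts (5.11).

Thus $S_j$ does not converge. Since $\delta_j\to0$, neither does $S_{2k}$. ∎

## 6. Conclusions and future work

The method of [4] admits a convergence theory with no boundedness assumption. Its approximants always approach the stationary polynomials, and they converge for all pencils and for generic polynomials of any degree. Unbounded factors and nonconvergent approximants both occur in higher degrees, and the latter require the normalized middle factor to approach a different pattern.

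Several questions remain. We have not decided whether the approximants converge for every polynomial when $d=2$, or when $r=2$. The exponents $\eta$ are not explicit, and our results give stationarity rather than minimality. Example 1 relies on a real hypersurface that the iteration cannot cross. It leaves open whether, over $\mathbb C$, the factors are bounded for almost every polynomial and initialization.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] C.-Y. Chang, F. Gesmundo, and J. Zuiddam. Border subrank of higher order tensors and algebras. arXiv:2604.19872, 2026.

[4] S. Das, A. Dmytryshyn, F. M. Dopico, and M. Gulliksson. Generic factorizations and alternating direction method for fixed-rank approximation of matrix polynomials. arXiv:2611.04799, 2026.

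[5] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 30:1084–1127, 2008.

[6] F. De Terán, F. M. Dopico, and J. M. Landsberg. An explicit description of the irreducible components of the set of matrix pencils with bounded normal rank. *Linear Algebra Appl.*, 520:80–103, 2017.

[7] A. Dmytryshyn, F. M. Dopico, and P. Van Dooren. Minimal rank factorizations of polynomial matrices. *Linear Algebra Appl.*, 721:736–774, 2025.

[8] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas. The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*, 16:99–149, 2016.

[9] M. Espig, W. Hackbusch, and A. Khachatryan. On the convergence of alternating least squares optimisation in tensor format representations. arXiv:1506.00062, 2015.

[10] G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control*, 13:493–520, 1975.

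[11] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32:1149–1165, 2011.

[12] M. Hazewinkel and C. F. Martin. A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line. *J. Pure Appl. Algebra*, 25:207–211, 1982.

[13] N. Hu, M. A. Iwen, D. Needell, and R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037, 2025.

[14] J. Jagiełła and J. Jelisiejew. Unrestrictions and concise secant varieties. arXiv:2604.24879, 2026.

[15] Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. arXiv:2112.00386, 2021.

[16] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.

[17] M. J. Mohlenkamp. Musings on multilinear fitting. *Linear Algebra Appl.*, 438:834–852, 2013.

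[18] I. Oseledets, M. Rakhuba, and A. Uschmajew. Alternating least squares as moving subspace correction. arXiv:1709.07286, 2017.

[19] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 33:639–652, 2012.

[20] A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586, 2014.

[21] L. Wang and M. T. Chu. On the global convergence of the alternating least squares method for rank-one approximation to generic tensors. *SIAM J. Matrix Anal. Appl.*, 35:1058–1072, 2014.

[22] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.*, 6:1758–1789, 2013.
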